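# Sharp Particle Rates for Gaussian Moment Matching in Tabular Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of moment-matching distributional reinforcement learning, which fits $N$ equally weighted particles to each Bellman target in maximum mean discrepancy (MMD). Its original analysis gives the rate $O(N^{-1/2})$ for a single fit. We treat the whole iteration, for policy evaluation in finite MDPs with finitely many reward values. We assume Gaussian kernels, particles in a bounded interval, exact minimization, and exact storage of deterministic returns.

If the chain is irreducible, the return is random and the discount $\gamma$ exceeds an explicit threshold, the limiting error is $\exp(-\Theta(N^{\kappa}\log N))$ with $\kappa=\log\gamma/(2\log\rho)$. Here $\rho$ is the smallest per-step rate of survival on a best-case or worst-case trajectory. No choice of $N$ particles achieves a better order in the exponent.

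If instead some support has a gap, and every random return has uncountable support, the error is $N^{-(1+o(1))\log\log N/(2G)}$ for at least one of any two consecutive $N$. Here $G$ is the maximum of a Green function, and the constant $1/(2G)$ is optimal. The upper bounds rest on the fact that a Bellman backup multiplies the number of accurate moments.

## Introduction

Distributional reinforcement learning (RL) estimates the law of the return from finitely many statistics. Categorical and quantile methods fix these statistics in advance (Bellemare, Dabney, and Munos 2017; Dabney et al. 2018). Nguyen, Gupta, and Venkatesh (2021) proposed MMDRL, in which $N$ particles move freely to minimize an MMD. Their Theorem 3 shows that optimal particles approximate a fixed target at rate $O(N^{-1/2})$, and they suggest that herding gives $O(1/N)$. They note that this does not analyze the Bellman iteration, and that their best-performing kernel, the Gaussian, gives no contraction.

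We determine how far this rate can be improved. Our contributions, in the setting of the abstract, are:

1. A lower bound $\exp(-CN^\kappa\log N)$ for every set of $N$ particles whenever $\rho<1$.
2. A matching upper bound for the iteration itself, in irreducible chains with random returns and a long enough horizon.
3. The exact leading constant in the exponent when the supports are points or uncountable and one of them has a gap. This covers the chain environment of the original paper.

**Outline.** We review related work, state the results and give examples. Appendix A contains the proofs.

## Background and Related Works

### Distributional RL with MMD

Killingberg and Langseth (2023) and Debes and Tuytelaars (2026) study which kernels make the Bellman operator contract. The latter exclude all finite Gaussian mixtures. Wiltzer et al. (2024) prove an $O(N^{-1/2})$ bound for the projected particle iteration with contractive, homogeneous kernels, and point out that the projection can be expansive.

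For a fixed target, Colasanto et al. (2026) find sharp polynomial rates for power kernels. Kernel thinning achieves $1/N$ up to logarithms for the Gaussian kernel (Dwivedi and Mackey 2024).

### Equal-weight quadrature

Bernstein (1937) showed that matching $n$ moments of the uniform law with equal weights takes order $n^2$ nodes. Kane (2015) gave a general existence criterion, and Gilboa and Peled (2017) used it to treat all doubling weights. Peled (2010), following Förster, showed that a gap can force exponentially many nodes when their number is odd.

We use Kane's criterion, and our first lower bound adapts Bernstein's argument in the form given by Gilboa and Peled. These works concern one fixed measure. In MMDRL the target is a changing atomic measure built from the algorithm's earlier output, and the true return law need not be doubling or have a density.

### Additional Notations

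We write $\nu(P)=\int P\,d\nu$, $\|P\|_K=\max_K|P|$ and $\operatorname{Var}_I P=\int_I|P'|$. For a compact $K\subset\mathbb R$ with logarithmic capacity $\operatorname{cap}K>0$ and equilibrium measure $\omega_K$, the Green function is
$$g_K(z)=\int\log|z-x|\,d\omega_K(x)-\log\operatorname{cap}K .$$
Constants $c,C>0$ may depend on the MDP, the discount, the kernel and the interval $\mathcal X$ below, but never on $N$.

## The Accuracy of Moment Matching

### Problem setting

Fix a policy and $\gamma\in(0,1)$. Let $U$ be the set of states, or of state-action pairs, with $S=|U|<\infty$. We call its elements states. The dynamics consist of finitely many edges $e:u\to v$ with probabilities $p_e>0$ and rewards $r_e$. Parallel edges model random rewards.

Put $p=\min_e p_e$ and $f_e(x)=r_e+\gamma x$. For a path $w=e_1\cdots e_t$, put $f_w=f_{e_1}\circ\dots\circ f_{e_t}$. Fix $\mathcal X=[-B,B]$ with $B\ge1$ and $|r_e|\le(1-\gamma)B$. The Bellman operator is
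$$(\mathcal T\eta)_u=\sum_{e:u\to v}p_e\,(f_e)_\#\eta_v .$$
Its fixed point $\mu=(\mu_u)$ consists of the return laws. The support $K_u$ of $\mu_u$ is the set of returns of infinite paths from $u$. Let $I_u=[a_u,b_u]$ be its convex hull. We call $u$ *terminal* if $K_u$ is a single point.

The kernel is any finite positive mixture of Gaussians $\exp(-(x-y)^2/2\sigma^2)$. Let $\mathcal P_N$ be the set of measures $\frac1N\sum_{i=1}^N\delta_{x_i}$ with all $x_i\in\mathcal X$.

### Algorithmic approach

We analyze MMDRL with exact targets and exact minimization. A *run* starts from any $\eta^0\in\mathcal P_N^U$, holds terminal states at their exact values throughout, and updates the other states by
$$\eta^{t+1}_u\in\operatorname*{arg\,min}_{\nu\in\mathcal P_N}\mathrm{MMD}\big(\nu,(\mathcal T\eta^t)_u\big).$$
Ties are broken arbitrarily, and we do not assume that the run converges. Define
$$\mathrm{opt}_N=\max_u\min_{\nu\in\mathcal P_N}\mathrm{MMD}(\nu,\mu_u),\qquad
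\mathrm{err}_N=\sup_{\text{runs}}\ \limsup_{t\to\infty}\ \max_u\mathrm{MMD}(\eta^t_u,\mu_u).$$
Clearly $\mathrm{opt}_N\le\mathrm{err}_N$. A lower bound on $\mathrm{opt}_N$ applies to every algorithm that uses this representation.

### Theoretical Analysis

We ask what limits $N$ particles, whether the iteration reaches that limit, and what changes when the support has gaps.

#### Lower bound

Call $e:u\to v$ an *upper edge* if $f_e(b_v)=b_u$, and a *lower edge* if $f_e(a_v)=a_u$. Every state has both. They are the edges of the best-case and worst-case trajectories.

Let $\rho^+(u)$ be the spectral radius of the matrix of upper-edge probabilities, restricted to the states reachable from $u$ by upper edges. Define $\rho^-(u)$ likewise, and set
$$\rho=\min_u\min\{\rho^+(u),\rho^-(u)\},\qquad \kappa=\frac{\log\gamma}{2\log\rho}\quad\text{if }\rho<1 .$$

**Theorem 1.** *If $\rho<1$, then $\mathrm{opt}_N\ge\exp(-CN^\kappa\log N)$ for all large $N$.*

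*Proof.* See Appendix A.2. ∎

#### Convergence rate of the iteration

**Theorem 2.** *Suppose that the chain is irreducible and some return is random. Then $\rho<1$. Let $L=\max\{1,\lceil(S-1)\log p/\log\rho\rceil\}$, and suppose that*
$$\gamma^{S-1+L}\ge\tfrac12. \tag{1}$$
*Then for all large $N$,*
$$\exp(-CN^\kappa\log N)\le\mathrm{opt}_N\le\mathrm{err}_N\le\exp(-cN^\kappa\log N).$$
*Condition (1) holds for all $\gamma\ge\gamma_0$, where $\gamma_0<1$ depends only on $S$ and $p$. For one state it reads $\gamma\ge1/2$.*

*Proof.* See Appendix A.4. ∎

**Remark.** For a fixed MDP of this kind, the number of particles needed for accuracy $\epsilon\to0$ is
$$\Theta\Big(\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)^{1/\kappa}\Big).$$
This is polylogarithmic in $1/\epsilon$. Its degree $1/\kappa\approx2\log(1/\rho)/(1-\gamma)$ is linear in the horizon and does not depend on the bandwidths.

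**Intuition.** The inequality $\mathrm{MMD}(\eta^{t+1}_u,(\mathcal T\eta^t)_u)\le\mathrm{opt}_N+\mathrm{MMD}(\mu_u,(\mathcal T\eta^t)_u)$ loses too much to be iterated. We track the number of accurate moments instead. A backup shrinks each successor's support by $\gamma$, which turns $s$ accurate moments into $\lambda s$ fairly accurate ones for some $\lambda>1$. The target then admits an equal-weight quadrature of degree $\lambda s$, so the MMD minimizer must match almost that many moments. The degree grows geometrically until $N$ particles can support no more.

#### Supports with gaps

**Theorem 3.** *Suppose that each $K_u$ is a point or uncountable, and that some $K_u$ is disconnected. Then*
$$G=\max_{u\text{ nonterminal}}\ \max_{x\in I_u}g_{K_u}(x)$$
*is well defined and lies in $(0,\infty)$, and the following hold.*

1. *As $N\to\infty$, $\ \mathrm{err}_N\le N^{-(1-o(1))\log\log N/(2G)}$.*
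2. *There is $\theta\in(0,1)$ such that, as $N\to\infty$ with $\operatorname{dist}(N\theta,\mathbb Z)$ bounded away from zero,*
$$\log\frac1{\mathrm{opt}_N}\sim\log\frac1{\mathrm{err}_N}\sim\frac{\log N\,\log\log N}{2G}.$$

*Proof.* See Appendix A.5. ∎

At least one of any two consecutive integers satisfies $\operatorname{dist}(N\theta,\mathbb Z)\ge\min\{\theta,1-\theta\}/2$. By Lemma 1 below, the upper bounds in Theorems 2 and 3 also hold for the error of each fixed moment, including the value function.

## Examples

**Unrestricted and predefined statistics.** Take one state, $\gamma=1/2$ and equally likely rewards $\pm1/2$. The return is uniform on $[-1,1]$ and $\kappa=1/2$, so MMDRL has error $\exp(-\Theta(\sqrt N\log N))$.

The exact midpoint quantiles miss the second moment by $1/(3N^2)$. The categorical projection onto any $N$-point grid spanning $[-1,1]$ misses it by at least $2/(3N^2)$. By Lemma 1, both have MMD error at least $N^{-2-o(1)}$.

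**One gap.** Add an initial state that pays $\pm r$ with equal probabilities, where $r>1/2$, and then enters the state above. Its support is $\{r-\frac12\le|x|\le r+\frac12\}$. Mapping this set to an interval by $x\mapsto x^2$ gives $G=\frac12\log(2r)$, and the proof gives $\theta=1/2$.

For odd $N$, both errors are therefore $N^{-(1+o(1))\log\log N/\log(2r)}$. For even $N$, placing $N/2$ particles in each interval gives $\mathrm{opt}_N\le\exp(-c\sqrt N\log N)$. The arithmetic condition in Theorem 3 thus cannot be dropped.

**The chain environment.** Take the chain of Nguyen, Gupta, and Venkatesh (2021), with length at least 3 and the forward policy. The two shortest loops at $s_0$ give affine maps with different fixed points. High powers of these maps generate a Cantor set inside $K_{s_0}$. Every state other than the goal can reach $s_0$, so its support is uncountable.

From $s_0$, the direct run has a positive return and every other path has a negative one. Hence $K_{s_0}$ is disconnected and Theorem 3 applies.

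## Conclusion and Discussion

Under the hypotheses of Theorem 2, the projected iteration attains the best possible order in the exponent. Under those of Theorem 3, it attains the best leading constant for the stated values of $N$. Neither result needs a one-step contraction.

**Scope.** The upper bounds assume exact targets and global minimizers. They do not cover stochastic gradients or function approximation. They are also asymptotic in $N$, and $\kappa$ is small when $\gamma$ is near one.

**Learnable weights.** The lower bounds come from the equal weights. Gauss quadrature with $N$ free weights matches $2N-1$ moments, and so has error at most $N^{-(1-o(1))N}$.

**An open question.** We have not determined the exponent when all supports are intervals but the hypotheses of Theorem 2 fail. Rare interior returns may then matter more than extreme ones.

## Appendix A. Proofs

### A.1. Preliminaries

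We use two classical facts about a compact $K\subset\mathcal X$ of positive capacity (Ransford 1995, §5.5). The first is the Bernstein–Walsh inequality: for $\deg P\le n$ and $z\in\mathbb C$,
$$|P(z)|\le e^{ng_K(z)}\|P\|_K\le\Big(\frac{|z|+B}{\operatorname{cap}K}\Big)^n\|P\|_K. \tag{2}$$
The second concerns the Fekete polynomials $q_j$, which are monic of degree $j$ with zeros in $K$:
$$\|q_j\|_K^{1/j}\to\operatorname{cap}K,\qquad\big(|q_j(z)|/\|q_j\|_K\big)^{1/j}\to e^{g_K(z)}\quad(z\notin K). \tag{3}$$

Let $\xi$ be a difference of two probability measures on $\mathcal X$, and write $\mathrm{MMD}(\xi)$ for their MMD. Define
$$\|\xi\|=\sup_j\frac{|\xi(x^j)|}{\sqrt{j!}} .$$
The absolute values of the coefficients of a polynomial $Q$ of degree at most $n$ sum to at most $C^n\|Q\|_{[-1,1]}$. Hence
$$|\xi(Q)|\le C^n n^{n/2}\,\|\xi\|\,\|Q\|_{\mathcal X}. \tag{4}$$

**Lemma 1.** *For each $a\in(0,1)$, we have $\mathrm{MMD}(\xi)\le C_a\|\xi\|^a$ and $\|\xi\|\le C_a\mathrm{MMD}(\xi)^a$.*

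*Proof.* Squared MMD is additive in the kernel, so it suffices to treat one bandwidth. Put
$$w_j=|\xi(x^j)|/\sqrt{j!},\qquad\tilde w_j=|\xi(x^je^{-x^2/2\sigma^2})|/\sqrt{j!}.$$
Both are at most $2B^j/\sqrt{j!}$. Expanding the kernel gives $\mathrm{MMD}(\xi)^2=\sum_j\sigma^{-2j}\tilde w_j^2$.

Expand $e^{\mp x^2/2\sigma^2}$ and use $(j+2l)!\le3^{j+2l}j!\,(l!)^2$. This gives $\tilde w_j\le\sum_{n\ge j}C^nw_n$ and $w_j\le\sum_{n\ge j}C^n\tilde w_n$. With a larger $C$,
$$\mathrm{MMD}(\xi)\le\sum_nC^nw_n,\qquad\|\xi\|\le\sum_nC^n\tilde w_n .$$
Now insert
$$w_n\le\|\xi\|^a\big(2B^n/\sqrt{n!}\big)^{1-a},\qquad\tilde w_n\le\big(\sigma^n\mathrm{MMD}(\xi)\big)^a\big(2B^n/\sqrt{n!}\big)^{1-a}.$$
Both series converge. ∎

**Lemma 2.** *If $\max_u\|\eta_u^{t+1}-(\mathcal T\eta^t)_u\|\le\zeta$ for all large $t$, then $\limsup_t\max_u\|\eta_u^t-\mu_u\|\le C_a\zeta^a$ for each $a\in(0,1)$.*

*Proof.* Let $\xi=(\xi_v)$ be a vector of differences of probability measures, with all $\|\xi_v\|\le\zeta$. For a path $w$ of length $t$, we have $f_w(x)=f_w(0)+\gamma^tx$ with $|f_w(0)|\le B$. Expand $f_w(x)^j$ and use $\xi_v(1)=0$ to get
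$$|(\mathcal T^t\xi)_u(x^j)|/\sqrt{j!}\le\gamma^t(1+B)^j\zeta .$$
The left side is also at most $2B^j/\sqrt{j!}$. A weighted geometric mean of the two bounds gives $\|(\mathcal T^t\xi)_u\|\le C_a(\gamma^t\zeta)^a$. Apply this estimate to each term of
$$\eta^t-\mu=\mathcal T^{t-t_0}(\eta^{t_0}-\mu)+\sum_{i=t_0}^{t-1}\mathcal T^{t-1-i}(\eta^{i+1}-\mathcal T\eta^i),$$
with $t_0$ large. The first term tends to zero, and the others are bounded by a geometric series. ∎

Put $\varepsilon(s)=s^{-s/2}$. We write $e^{-\omega(s)}$ for a bound that decays faster than every exponential in $s$, uniformly in $N$ and in the measures involved. Fix $b\in(0,1)$. For large $s$, Stirling's formula, Lemma 1 and (4) give, respectively:

- **(F1)** If $\xi$ vanishes on polynomials of degree at most $s$, then $\|\xi\|\le\varepsilon(bs)$.
- **(F2)** If one of $\|\xi\|$ and $\mathrm{MMD}(\xi)$ is at most $\varepsilon(s)$, then the other is at most $\varepsilon(bs)$.
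- **(F3)** If $\|\xi\|\le\varepsilon(s)$ and $\deg Q\le bs$, then $|\xi(Q)|\le e^{-\omega(s)}\|Q\|_{\mathcal X}$.

### A.2. Proof of Theorem 1

Put $\alpha=1/(2\kappa)$, so that $\rho=\gamma^\alpha$.

**Mass near an endpoint.** Let $\Phi_t^+(u)$ be the probability that the first $t$ edges from $u$ are upper, and define $\Phi_t^-(u)$ likewise. Let $M$ be the matrix defining $\rho^+(u)$. The row sums of $M^t$ are the numbers $\Phi_t^+(v)$, and the largest is at least $\rho^+(u)^t$. The corresponding $v$ can be reached from $u$ by at most $S-1$ upper edges. The same holds for lower edges, so
$$\Phi_t^\pm(u)\ge p^{S-1}\rho^t\quad\text{for all }u,t. \tag{5}$$

By symmetry, assume $\rho=\rho^+(u)$. Replace $u$ by a state in a closed irreducible class of the upper-edge graph that $u$ can reach. The spectral radius cannot increase, so it still equals $\rho$. The Perron–Frobenius theorem now gives $\Phi_t^+(u)\le C\rho^t$.

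Along a path with edges $e_t:u_t\to u_{t+1}$ and $u_0=u$, the return falls short of $b_u$ by
$$\sum_{t\ge0}\gamma^t\big(b_{u_t}-f_{e_t}(b_{u_{t+1}})\big).$$
Each bracket is zero on an upper edge and lies in $[c,2B]$ otherwise. Use the coordinate $y=b_u-x$ and put $D=2B$. Then $\mu_u$ lives on $[0,D]$, all particles lie in $[-D,D]$, and
$$cr^\alpha\le\mu_u(y\le r)\le Cr^\alpha\qquad(0<r\le D). \tag{6}$$

**Two test polynomials.** With $T_l$ the Chebyshev polynomial, define
$$J_l(y)=\frac{D\,\big(1-T_l(1-2y/D)\big)}{2l^2y}.$$
It has degree $l-1$, and $J_l(D\sin^2t)=\sin^2(lt)/(l\sin t)^2$. Together with $T_l(1+h)\ge1+l^2h$ for $h\ge0$, this gives:

- $0\le J_l\le C^l$ on $[-D,D]$;
- $J_l(y)\le\min\{1,D/(l^2y)\}$ on $(0,D]$;
- $J_l(y)\ge1/2$ for $y\le D/(4l^2)$.

Fix an integer $d>\alpha+1$. Summing over dyadic ranges of $l^2y$ and using (6),
$$cl^{-2\alpha}\le\mu_u(J_l^d)\le Cl^{-2\alpha},\qquad\mu_u(yJ_l^d)\le Cl^{-2\alpha-2}.$$
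Choose $l=\lceil C_1N^\kappa\rceil$, with $C_1$ so large that $\mu_u(J_l^d)\le2^{-d-1}/N$, and put $y_0=D/(4l^2)$. Then choose $m=C_2l$, with $C_2$ a large enough integer constant, so that
$$\mu_u\big((y_0-y)J_m^d\big)\ge m^{-2\alpha}(cy_0-Cm^{-2})\ge N^{-C}.$$

Let $\nu\in\mathcal P_N$. If some particle has $y\le y_0$, then $\nu(J_l^d)\ge2^{-d}/N$. Otherwise $\nu((y_0-y)J_m^d)\le0$. In either case, $|(\nu-\mu_u)(Q)|\ge N^{-C}$ for a polynomial $Q$ of degree $O(N^\kappa)$ with $\|Q\|_{\mathcal X}\le e^{O(N^\kappa)}$. Inequality (4) and Lemma 1 finish the proof. ∎

### A.3. From quadrature to the iteration

Both upper bounds follow from the next result, whose hypotheses involve only the true return laws.

**Proposition 1.** *Suppose that $\operatorname{cap}K_u>0$ for every nonterminal $u$. Suppose also that, for each such $u$, every polynomial $P$ of degree at most $n$ with $P\ge0$ on $I_u$ satisfies*
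$$\|P\|_{K_u}\le A_n\,\mu_u(P),\qquad\operatorname{Var}_{I_u}P\le V_n\,\mu_u(P), \tag{7}$$
*where $A_n=e^{o(n)}$. If $n_N\to\infty$ are integers with $2V_{n_N}<N$, then $\mathrm{err}_N\le n_N^{-(1/2-o(1))n_N}$.*

We need two lemmas. The first is a form of Kane (2015, Proposition 20), and we include a short proof.

**Lemma 3.** *Let $\nu$ be a probability measure on $\mathcal X$ and $I\subset\mathcal X$ a nondegenerate closed interval. Suppose that $\operatorname{Var}_IP\le\Lambda\nu(P)$ whenever $\deg P\le n$ and $P\ge0$ on $I$. Then for each $N>\Lambda$, some member of $\mathcal P_N$ supported in $I$ has the same first $n$ moments as $\nu$.*

*Proof.* Give $\mathcal V=\{P:\deg P\le n,\ \nu(P)=0\}$ an inner product. For nonzero $P\in\mathcal V$, let $M_P=\max_IP$. Applying the hypothesis to $M_P-P$ gives $0<\operatorname{Var}_IP\le\Lambda M_P$.

By compactness, there is $\beta$ such that every unit vector $P$ has mean at least $M_P/2$ under the density on $I$ proportional to $e^{\beta P}$. For any $P\in\mathcal V$, let $x_i(P)$ be the $(i-\frac12)/N$ quantile of this density. These points depend continuously on $P$. For unit $P$, Koksma's inequality gives
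$$\frac1N\sum_iP(x_i(P))\ge\frac{M_P}2-\frac{\operatorname{Var}_IP}{2N}>0 .$$
Define $F:\mathcal V\to\mathcal V$ by $\langle F(P),Q\rangle=\frac1N\sum_iQ(x_i(P))$. This field points outward on the unit sphere, so it has a zero by Brouwer's theorem. The points at that zero match the moments. ∎

The second lemma is the gain in degree produced by a backup.

**Lemma 4.** *Let $e:u\to v$ satisfy $0<\operatorname{cap}K_v\le\operatorname{cap}K_u$. There are $\lambda>1$ and $c>0$ such that the following holds for large $s$. If $\eta$ is a probability measure on $\mathcal X$ with $\|\eta-\mu_v\|\le\varepsilon(s)$, then*
$$|(\eta-\mu_v)(P\circ f_e)|\le e^{-cs}\|P\|_{K_u}\quad\text{whenever }\deg P\le\lambda s .$$

*Proof.* Choose $\tau>\operatorname{cap}K_v$ with $\gamma\tau<\operatorname{cap}K_u$. For $R\ge2B$, put
$$H=\frac{\gamma R+2B}{\operatorname{cap}K_u}>1,\qquad\vartheta=\frac\tau{R-B}.$$
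Fix $R$ so large that $H\vartheta<1$. Then fix $b<1<\lambda$, both close to one, with $H^\lambda\vartheta^b<1$.

Normalize $\|P\|_{K_u}=1$ and put $h=P\circ f_e$. By (2), $|h|\le H^{\lambda s}$ on $|z|\le R$. Let $q$ be a Fekete polynomial of $K_v$ of degree $j=\lfloor bs/2\rfloor$. By (3), $\|q\|_{K_v}\le\tau^j$ for large $s$.

Divide $h=q^2Y+W$ with $\deg W<2j$. For $x\in\mathcal X$,
$$Y(x)=\frac1{2\pi i}\oint_{|z|=R}\frac{h(z)\,dz}{q(z)^2(z-x)},$$
because the part of the integrand coming from $W$ is $O(z^{-2})$ and has no poles outside the circle. Hence
$$\|Y\|_{\mathcal X}\le2H^{\lambda s}(R-B)^{-2j},$$
and both $\|q^2\|_{\mathcal X}$ and $\|W\|_{\mathcal X}$ are at most $C^s$.

By (F3), $|(\eta-\mu_v)(W)|\le e^{-\omega(s)}$ and $\eta(q^2)\le\mu_v(q^2)+e^{-\omega(s)}\le2\tau^{2j}$. Since both measures are positive,
$$|(\eta-\mu_v)(h)|\le\|Y\|_{\mathcal X}\big(\eta(q^2)+\mu_v(q^2)\big)+e^{-\omega(s)}\le6H^{\lambda s}\vartheta^{bs-2}+e^{-\omega(s)} .$$
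This is at most $e^{-cs}$ for large $s$. ∎

*Proof of Proposition 1.* List the nonterminal states as $u_1,\dots,u_J$ in order of nonincreasing capacity. Take $c>0$ and $\lambda>1$ such that Lemma 4 applies to every edge $u_i\to u_j$ with $j\ge i$. We may take $\lambda$ arbitrarily close to one. Fix
$$\lambda=\lambda_0>\lambda_1>\dots>\lambda_{2J}>1 .$$
Say that a run *reaches level $s$* if $\max_u\|\eta_u^t-\mu_u\|\le\varepsilon(s)$ for all large $t$.

**Claim.** There is $s_0$, independent of $N$ and of the run, such that level $s$ implies level $\lambda_{2J}s$ whenever $s_0\le s\le n_N/\lambda$.

Assume level $s$. We show by induction on $i$ that, for $u=u_i$ and all large $t$,
$$
\begin{aligned}
&(\mathrm a_i)&&|((\mathcal T\eta^t)_u-\mu_u)(P)|\le i\,e^{-cs}\|P\|_{K_u}&&\text{if }\deg P\le\lambda_{2i-2}s,\\
&(\mathrm b_i)&&\|\eta_u^{t+1}-(\mathcal T\eta^t)_u\|\le\varepsilon(\lambda_{2i-1}s),\\
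&(\mathrm c_i)&&|(\eta_u^{t+1}-\mu_u)(P)|\le(i+1)\,e^{-cs}\|P\|_{K_u}&&\text{if }\deg P\le\lambda_{2i}s .
\end{aligned}
$$

For $(\mathrm a_i)$, the quantity to be bounded is an average of the terms $(\eta_v^t-\mu_v)(P\circ f_e)$ over edges $e:u\to v$. Terminal successors contribute zero. If $v=u_j$ with $j\ge i$, use Lemma 4. If $j<i$, use $(\mathrm c_j)$ and $\|P\circ f_e\|_{K_v}\le\|P\|_{K_u}$.

For $(\mathrm b_i)$, put $n=\lfloor\lambda_{2i-2}s\rfloor\le n_N$. For $s_0$ large, $Je^{-cs}A_n\le1/2$. If $P\ge0$ on $I_u$ and $\deg P\le n$, then $(\mathrm a_i)$ and (7) give $(\mathcal T\eta^t)_u(P)\ge\mu_u(P)/2$. Thus
$$\operatorname{Var}_{I_u}P\le2V_{n_N}\,(\mathcal T\eta^t)_u(P).$$
By Lemma 3, some member of $\mathcal P_N$ matches $n$ moments of the target. The minimizer $\eta_u^{t+1}$ is at least as close to the target in MMD. Applying (F1) once and (F2) twice, with $b$ close to one, gives $(\mathrm b_i)$.

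For $(\mathrm c_i)$, combine $(\mathrm a_i)$, $(\mathrm b_i)$ and (F3), using $\|P\|_{\mathcal X}\le C^s\|P\|_{K_u}$ from (2).

The successors of a terminal state are terminal, so its residual is zero. All residuals are therefore eventually at most $\varepsilon(\lambda_{2J-1}s)$. Lemma 2 with $a>\lambda_{2J}/\lambda_{2J-1}$ proves the claim.

Comparison with $N$ independent samples shows that every projection has MMD error $O(N^{-1/2})$. By Lemmas 1 and 2, every run reaches level $s_0$ once $N$ is large. Repeated use of the claim takes it to level $n_N/\lambda$. Apply (F2) and let $\lambda\downarrow1$. ∎

### A.4. Proof of Theorem 2

Irreducibility gives $|I_v|\ge\gamma^{S-1}|I_u|$ for all $u,v$, so no state is terminal. Some edge is not upper, since otherwise all returns would be deterministic. From any state, this edge is taken within $S$ steps with probability at least $p^S$. Hence $\rho^S\le1-p^S$. This proves $\rho<1$ and bounds $L$ in terms of $S$ and $p$, which gives $\gamma_0$.

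The lower bound is Theorem 1. For the upper bound we verify (7), again with $\alpha=1/(2\kappa)$.

**Mass of small intervals.** Let $x\in I_u$ be at distance $d$ from the nearer endpoint, say $b_u$. If $w$ is a path of $t$ upper edges from $u$ to $v$, then
$$f_w(I_v)\supset\big[\,b_u-\gamma^{t+S-1}|I_u|,\ b_u\,\big]. \tag{8}$$
For $t=L$, condition (1) shows that this interval contains $x$. By (5) and the definition of $L$, these paths have total probability at least $p^{S-1}\rho^L\ge\rho^{2L}$.

Repeat the argument at $f_w^{-1}(x)\in I_v$, using lower edges whenever the lower endpoint is nearer. The paths of length $jL$ with $x\in f_w(I_v)$ then have total probability at least $\rho^{2jL}$. Every continuation of such a path has return within $2B\gamma^{jL}$ of $x$. Therefore
$$\mu_u([x-r,x+r])\ge cr^{2\alpha}\qquad(x\in I_u,\ 0<r\le2B). \tag{9}$$
In particular $K_u=I_u$, which has positive capacity.

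We improve (9) near the endpoints. Let $t\ge0$ be the largest integer with $\gamma^{t+S-1}|I_u|\ge d+r$, or $t=0$ if there is none. Then $\gamma^t\le C(d+r)$ and $r\gamma^{-t}\le2B$. Every upper path of length $t$ has $x\in f_w(I_v)$, by (8) if $t>0$ and trivially if $t=0$. Using (5), and then (9) at the end of the path,
$$\mu_u([x-r,x+r])\ge c\rho^t(r\gamma^{-t})^{2\alpha}\ge c\Big(\frac{r^2}{d+r}\Big)^\alpha. \tag{10}$$

**The variation bound.** Parametrize $I_u$ by $x(\phi)=\frac12(a_u+b_u)+\frac12|I_u|\cos\phi$, and cut $[0,\pi]$ into $7n$ equal arcs. Call their images cells. The $j$-th cell from the nearer endpoint has length of order $j/n^2$ and lies within $Cj^2/n^2$ of that endpoint. By (10), the middle half of each cell has mass at least $cn^{-2\alpha}$.

Let $P\ge0$ on $I_u$ have degree at most $n$, and let $\Sigma$ be the sum of its minima over the cells. Then $\Sigma\le Cn^{2\alpha}\mu_u(P)$. Bernstein's $L^1$ inequality, $\int|T'|\le n\int|T|$ for trigonometric polynomials of degree at most $n$, gives
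$$\operatorname{Var}_{I_u}P\le n\int_0^\pi P(x(\phi))\,d\phi\le\frac\pi7\big(\Sigma+\operatorname{Var}_{I_u}P\big).$$
Thus $\operatorname{Var}_{I_u}P\le\Sigma$. Since also $\|P\|_{I_u}\le\mu_u(P)+\operatorname{Var}_{I_u}P$, (7) holds with $V_n=Cn^{2\alpha}$ and $A_n=1+V_n$. Apply Proposition 1 with $n_N=\lfloor cN^\kappa\rfloor$. ∎

### A.5. Proof of Theorem 3

**Regularity.** For nonterminal $u$, let $K_u^*$ be the compact set of returns of paths that avoid terminal states. The set $K_u\setminus K_u^*$ is countable, so every $K_u^*$ is uncountable and has positive diameter.

For each $t$, a point $x\in K_u^*$ lies in a copy $f_w(K_v^*)\subset K_u^*$ with $w$ of length $t$. Hence some $y\in K_u^*$ satisfies $c\gamma^t\le|x-y|\le2B\gamma^t$. This says that $K_u^*$ is uniformly perfect. Such a set has positive capacity and is regular (Pommerenke 1979): its Green function is continuous on $\mathbb C$, zero on the set and positive elsewhere.

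A countable set carries no measure of finite energy, so $K_u$ has the same capacity and Green function as $K_u^*$. Since some $I_u$ contains a point outside $K_u$, we get $0<G<\infty$.

A path that first meets a terminal state at time $t+1$ has return within $2B\gamma^t$ of $K_u^*$. Thus only finitely many points of $K_u$ lie outside any given neighborhood of $K_u^*$, and all of them are atoms.

**Upper bound.** Following the first steps of a path with return $x$ gives
$$\mu_u([x-r,x+r])\ge cr^\beta\qquad(x\in K_u,\ 0<r\le1),\qquad\beta=\log p/\log\gamma .$$
We now use a standard mass-density argument (see Stahl and Totik 1992). Given $\zeta>0$, choose $h\in(0,1)$ such that $g_{K_u}\le\zeta$ within complex distance $3h$ of $K_u^*$. Let $\deg P\le n$ and $|P(x)|=\|P\|_{K_u}=1$, with $x\in K_u$.

If $\operatorname{dist}(x,K_u^*)>h$, then $x$ is one of finitely many atoms. Otherwise, (2) and Cauchy's estimate give $|P'|\le e^{\zeta n}/h$ within $h$ of $x$, so $|P|\ge1/2$ within $he^{-\zeta n}/2$ of $x$. In both cases $\mu_u(|P|)\ge c_\zeta e^{-\beta\zeta n}$. Since $\zeta$ is arbitrary,
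$$\|P\|_{K_u}\le A_n\,\mu_u(|P|),\qquad A_n=e^{o(n)}. \tag{11}$$

If $P\ge0$ on $I_u$, then $\operatorname{Var}_{I_u}P\le n\|P\|_{I_u}\le ne^{nG}\|P\|_{K_u}$. So (7) holds with $V_n=e^{(G+o(1))n}$. Proposition 1 with $n_N=(1-o(1))\log N/G$ proves part 1.

**Lower bound.** Let $u$ and $x_0\in I_u$ attain $G$. Since $x_0\notin K_u^*$, some open interval $O\subset I_u\setminus K_u$ has $x_0$ as an endpoint. The number $\theta=\mu_u((-\infty,x])$ is the same for all $x\in O$ and lies in $(0,1)$. Fix $x\in O$ and $\zeta>0$, and put
$$j=\Big\lceil\frac{(1+\zeta)\log N}{2g_{K_u}(x)}\Big\rceil .$$

The Chebyshev–Markov–Stieltjes construction (Freud 1971, §I.5) applies to any compactly supported measure with infinite support. It gives polynomials $P^\pm$ of degree at most $2j$ such that $P^-\le\mathbf 1_{(-\infty,x]}\le P^+$ on $\mathbb R$ and
$$\mu_u(P^+-P^-)=\min\{\mu_u(q^2):\deg q\le j,\ q(x)=1\}.$$
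By (3), this minimum is at most $\exp(-2j(g_{K_u}(x)-o(1)))=o(1/N)$.

The polynomials $P^+$ and $1-P^-$ are nonnegative and have $\mu_u$-integrals at most 2. By (11) and (2), $\|P^\pm\|_{\mathcal X}\le C^j$.

For $\nu\in\mathcal P_N$, the mass $\nu((-\infty,x])$ is a multiple of $1/N$ and lies between $\nu(P^-)$ and $\nu(P^+)$. Hence (4) gives
$$\frac{\operatorname{dist}(N\theta,\mathbb Z)}N\le o(1/N)+C^j(2j)^j\,\|\nu-\mu_u\| .$$
Suppose that $\operatorname{dist}(N\theta,\mathbb Z)$ is bounded away from zero. Since $\log N=O(j)$, we obtain $\|\nu-\mu_u\|\ge\exp(-(1+o(1))j\log j)$. Lemma 1 then gives
$$\log\frac1{\mathrm{opt}_N}\le\frac{1+\zeta+o(1)}{2g_{K_u}(x)}\,\log N\,\log\log N .$$
Let $\zeta\to0$ and $x\to x_0$. Together with part 1 and $\mathrm{opt}_N\le\mathrm{err}_N$, this proves part 2. ∎
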